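# OPTIMAL ARITHMETIC COST OF MULTIPOINT ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simple zero of a scalar function $f$ is to be computed by a rational iteration, that is, a straight-line program of arithmetic operations and evaluations of $f$ or its derivatives. With $n$ evaluations the highest order is $2^{n-1}$, and the iterations of Kung and Traub attain it with $\Theta(n^2)$ operations. We attain it with $O(n\log n)$ nonscalar multiplications and divisions, and $O(n\log^2n)$ operations in all. We prove that every rational iteration of this order with $n$ evaluations needs $\Omega(n\log n)$ nonscalar operations.

We also find the optimal efficiency of rational iterations whose derivative evaluations at each point are consecutive beyond a fixed order. If an evaluation costs $c$ and a nonscalar operation costs 1, the least cost of doubling the number of correct digits is $c+\Theta(\log\log c)$ as $c\to\infty$. The best iterations of optimal order cost $c+\Theta(\log c)$.

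CONJECTURE. The restriction on derivative evaluations can be removed.

## 1. INTRODUCTION

A root-finding iteration spends its time in two ways. It evaluates the function, and it combines the values. Kung and Traub [74a] constructed iterations $\psi_n$ of order $2^{n-1}$ from $n$ evaluations and conjectured that no iteration without memory does better. Colbrook [26] has proved this conjecture, so the number of evaluations needed is now known. This paper is about the arithmetic.

The programs of Kung and Traub use $\Theta(n^2)$ operations. We shall show that, for rational iterations of optimal order, the least number of nonscalar multiplications and divisions is $\Theta(n\log n)$.

The purpose of studying order was to compare total costs. Kung and Traub [74b] measure efficiency by the logarithm of the order divided by the cost of the evaluations and the arithmetic. Its reciprocal is the cost of doubling the number of correct digits. When an evaluation costs $c$, the family $\psi_n$ gives $c+O(\sqrt c)$, and interpolation at only the most recent points (Traub [64]) gives $c+O(\log c)$. We prove that the optimum is $c+\Theta(\log\log c)$ when nonscalar operations are counted. When all operations are counted, the excess over $c$ lies between constant multiples of $\log\log c$ and $(\log\log c)^2$. These two results concern rational iterations of bounded gap (Section 2). This class contains those using Hermite information and those using derivatives of bounded order.

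We know of no earlier superlinear lower bound, or subquadratic upper bound, for the arithmetic of optimal-order iteration. Paterson [72] and Kung [73] showed that order $p$ needs $\log_2p$ multiplications or divisions in iterations for algebraic numbers. Trojan [78] reduced the arithmetic of one-point iterations.

Interpolation at $n$ given nodes has nonscalar cost $\Theta(n\log n)$ (Strassen [73], Borodin and Moenck [74]), but this implies neither of our bounds. Fast interpolation needs all nodes in advance, while an iteration must finish one interpolation to obtain its next node. Strassen's bound concerns prescribed rational functions, while an iteration may use any formulas that give a small error.

Our construction combines the product tree of fast interpolation with the dyadic schedule of on-line multiplication (Fischer and Stockmeyer [74]). Our lower bound uses Strassen's degree method, with a count of monomials as in Schönhage [76]. The idea of differentiating a program before applying that method is due to Baur and Strassen [83]. The use of Wronskians to measure how far the zero can still move is Colbrook's. The main new step is to show that the derivative of any nearly optimal iteration, in a suitable direction, approximates many independent high powers.

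Section 2 fixes the model, and Section 3 constructs the iterations. Sections 4 and 5 study an arbitrary iteration applied to a generic polynomial. The optimality theorems are in Sections 6 and 7, and a conjecture is in Section 8. The Appendix shows which evaluations a nearly optimal iteration must make.

## 2. DEFINITIONS

Logarithms are to base 2. A *rational iteration* $\phi$ with $n$ evaluations is a straight-line program with input $x$. It uses real constants, the four arithmetic operations, and $n$ instructions
$$y_j=f^{(\nu_j)}(z_j),\qquad j=0,\dots,n-1,$$
where $z_j$ has already been computed and $\nu_j\ge0$ is fixed. Its output is $z_n=\phi(f)(x)$. We assume that, for at least one polynomial $f$ and one $x$, it runs without dividing by zero or repeating an evaluation.

We say that $\phi$ has *order at least* $p$ if, for every real analytic $f$ with a simple zero $\alpha$,
$$z_n-\alpha=O(|x-\alpha|^p)$$
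as $x\to\alpha$ through points where the program can be executed. The supremum of such $p$ is $p(\phi)$. Our lower bounds use this condition only for polynomials.

Let $a(\phi)$ be the number of arithmetic operations. Let $M(\phi)$ be the number of *nonscalar* ones, namely multiplications and divisions other than by a constant. Thus $M(\phi)\le a(\phi)$.

A sequence of evaluations has *gap at most* $s$ if, for each $j$, either $\nu_j\le s$ or $f^{(\nu_j-1)}$ was evaluated earlier at the same point.

**Example 2.1.** The families $\gamma_n,\psi_n,\omega_n$ of Kung and Traub [74a] have gap 0.

**Example 2.2.** The iteration of Jarratt [69] evaluates $f'$ at a point where $f$ is not evaluated. It has gap 1.

For $n\ge2$ and $3/2\le\lambda\le2$, put
$$W=W(n,\lambda)=\min\Big\{n,\ \log\frac1{2-\lambda}\Big\},$$
so that $W=n$ when $\lambda=2$.

## 3. A FAMILY OF FAST MULTIPOINT ITERATIONS

We define an iteration $\chi_{n,\lambda}$ which evaluates only $f$. Let $z_0=x$, $z_1=x+y_0$, and $y_j=f(z_j)$. Inverse interpolation would continue with $\sum_{j\le k}w_{jk}z_j$, where
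$$w_{jk}=\prod_{i\le k,\ i\ne j}\frac{y_i}{y_i-y_j}.$$
We use cheaper weights $\tilde w_{jk}$ and set
$$z_{k+1}=\sum_{j\le k}\tilde w_{jk}z_j\Big/\sum_{j\le k}\tilde w_{jk},\qquad k=1,\dots,n-1. \tag{3.1}$$

Put $\varepsilon=|x-\alpha|$ and $\gamma_j=\lambda^{j-1}$. Both $|y_0|$ and $|y_1-y_0|$ are of exact order $\varepsilon$. We shall prove by induction that
$$y_{i+1}=O(y_i\varepsilon^{\gamma_i}),\qquad i\ge1. \tag{3.2}$$
The accuracy statements made for stage $k$ use (3.2) only for $i<k$.

For $j\ge2$, an approximation has *precision $u$ at $j$* if its relative error is $O(\varepsilon^{u\gamma_j})$. By (3.2),
$$y_j/y_i=O(\varepsilon^{\gamma_j/2})\quad(i<j),\qquad y_i/y_j=O(\varepsilon^{\gamma_{i-1}})\quad(i>j). \tag{3.3}$$
For a set $A$ of indices let $\pi_A(Y)=\prod_{i\in A}(1-Y/y_i)$. Expand $1/\pi_A$ in powers of $Y$ if $A$ precedes $j$, and in powers of $1/Y$ if $A$ follows $j$. By (3.3), the first $2u$ terms give $1/\pi_A(y_j)$ with precision $u$. We call such a sum a *truncation*.

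Products and remainders of polynomials of degree $O(q)$, and $O(q)$ terms of a reciprocal series, can be computed with $O(q\log q)$ operations, of which $O(q)$ are nonscalar (Bürgisser, Clausen and Shokrollahi [97, Chapter 2]). The only divisors are leading or constant coefficients. Negative powers of $Y$ are removed modulo $\pi_A$ at the same cost, by division in ascending powers.

**Blocks.** A *block* of size $q$, a power of 2, is a set $\{2+iq,\dots,1+(i+1)q\}$ with $i\ge0$. Let $Q\ge16$ be the least power of 2 such that either $Q\ge n$ or
$$\lambda^{u+1}(2-\lambda)\ge u+1\quad\text{for all }u\ge Q. \tag{3.4}$$
Then $Q=O(W)$.

When the last value of a block $I$ of size $q\le Q$ arrives, we compute $\pi_I$ and
$$N_{I,\mu}=\sum_{j\in I}z_j^\mu\,\pi_{I\setminus\{j\}},\qquad\mu=0,1,$$
from the corresponding polynomials of its halves $I_1,I_2$. We also compute a polynomial $R_I$ such that $R_I(y_j)$ gives $1/\pi_{I\setminus\{j\}}(y_j)$ with precision $4q$, for each $j\in I$.

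For $q=1$ take $R_I=1$. Otherwise let $U_i$ be a truncation of $1/\pi_{I_i}$ with precision $2q$ on the other half, and put
$$R^*=R_{I_1}U_2^2\pi_{I_2}+R_{I_2}U_1^2\pi_{I_1},\qquad R_I=R^*(2+Y\pi_I'R^*)\bmod\pi_I .$$
At each $y_j$ one term of $R^*$ vanishes, and the other gives the required value with precision $2q$. Since $\pi_{I\setminus\{j\}}(y_j)=-y_j\pi_I'(y_j)$, the second formula squares the relative error.

A block $I$ of size $q\ge16$ and last index $t$ is *ripe* at stage $k$ if $k\ge t+q$. If $q\le Q$, we form at stage $t+q$
$$G_I=R_IU^-U^+\bmod\pi_I .$$
Here $U^-$ and $U^+$ are truncations of $1/\pi_A$ with precision $4q$. For $U^-$, the set $A$ consists of all indices before $I$. For $U^+$, it is the next block of size $q$. The product needed for $U^-$ is kept modulo $Y^{8q}$ and updated once per block of size $q$. Thus $G_I(y_j)$ gives $w_{j,t+q}$ with precision $4q$.

**Weights.** At stage $k$ there are four cases.

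(a) For $j=0,1$, take $\tilde w_{jk}=w_{jk}$.

(b) If $j\ge2$ lies in no ripe block, then $k-j\le30$. Obtain $\tilde w_{jj}$ from 64 terms of $1/\pi_{\{0,\dots,j-1\}}$, and multiply by the exact factors $y_i/(y_i-y_j)$, $j<i\le k$.

(c) Suppose the largest ripe block $I$ containing $j$ has size $q\le Q$ and last index $t$. Its parent is not ripe, so $k=t+q+r$ with $0\le r<2q$, and $k-j+1\le4q$. Take
$$\tilde w_{jk}=G_I(y_j)(-y_j)^{-r}\,y_{t+q+1}\cdots y_k .$$
This neglects the factors $1-y_i/y_j$ with $i>t+q$. By (3.3) they equal 1 with precision $\lambda^q\ge4q$.

(d) If that block has size greater than $Q$, take $\tilde w_{jk}=0$. In this case $k-j>Q$ and (3.4) holds.

In cases (b) and (c) the weight has precision $k-j+1$. The weights in (c) are never computed individually. Indeed $\sum_{j\in I}z_j^\mu G_I(y_j)y_j^{-r}$ is the coefficient of $Y^r$ in
$$\frac{N_{I,\mu}G_I\bmod\pi_I}{\pi_I}=\sum_{j\in I}\frac{z_j^\mu G_I(y_j)}{1-Y/y_j}. \tag{3.5}$$
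Two series expansions and a running product therefore give all contributions of $I$ to (3.1).

**Theorem 3.1.** *For $n\ge2$ and $3/2\le\lambda\le2$,*

1. *$\chi_{n,\lambda}$ uses $n$ evaluations of $f$ and no derivatives,*
2. *$p(\chi_{n,\lambda})\ge\lambda^{n-1}$,*
3. *$M(\chi_{n,\lambda})=O(n\log 2W)$ and $a(\chi_{n,\lambda})=O(n\log^2 2W)$, with absolute constants.*

**Proof.** Cases (a) and (b) cost $O(1)$ per stage. A block of size $q$ costs $O(q\log 2q)$ operations, of which $O(q)$ are nonscalar. There are at most $n/q$ blocks of each of $1+\log Q$ sizes. This proves 3.

Assume (3.2) for $i<k$, with $y_0,\dots,y_k$ nonzero. The exact weights sum to 1. For $j\ge2$ they are $O(1)$, and they are $o(1)$ if also $j<k$. Hence the denominator in (3.1) tends to 1. Define
$$H(u)=\sum_{i=0}^{u-2}(u-1-i)\lambda^i=\frac{\lambda^u-1-u(\lambda-1)}{(\lambda-1)^2}\ \ge\ \lambda^u-u-1 .$$
The interpolation remainder for the inverse function of $f$ gives
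$$\sum_{j\le k}w_{jk}(z_j-\alpha)=O(y_0\cdots y_k)=O(y_k\varepsilon^{k+H(k-1)})=O(y_k\varepsilon^{\gamma_k}).$$
For $j\ge2$ and $u=k-j$, we have
$$w_{jk}(z_j-\alpha)=O\Big(y_k\prod_{j<i<k}\frac{y_i}{y_j}\Big)=O(y_k\varepsilon^{\gamma_jH(u)}).$$
In cases (b) and (c), replacing $w_{jk}$ by $\tilde w_{jk}$ changes this term by $O(y_k\varepsilon^{\gamma_j(H(u)+u+1)})=O(y_k\varepsilon^{\gamma_k})$. In case (d), (3.4) implies $H(u)\ge\lambda^u$, so the whole term is that small.

Thus $z_{k+1}-\alpha=O(y_k\varepsilon^{\gamma_k})$, which completes the induction. The order is at least $1+\gamma_1+\dots+\gamma_{n-1}\ge\lambda^{n-1}$. QED

Near $\alpha$, a division by zero can occur only after some $y_j=0$, and then the zero has been found. Lemma 4.1, applied to the successive initial parts of the program, shows that this does not happen for a generic polynomial.

## 4. ITERATION ON A GENERIC POLYNOMIAL

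Let $\phi$ be any rational iteration with $n$ evaluations. Choose $N$ larger than the degrees of the auxiliary polynomials constructed below, and large enough for the assumption in Section 2. Let $\varepsilon,\alpha,f_1,\dots,f_N$ now be indeterminates, and let $K$ be the field they generate over $\mathbb R$. For $u\in K$ let $v(u)$ be its order in $\varepsilon$. We write $u=O(\varepsilon^b)$ for $v(u)\ge b$.

Run $\phi$ on
$$x=\alpha+\varepsilon,\qquad f(z)=\sum_{i=1}^Nf_i(z-\alpha)^i .$$
All results lie in $K$, and the pairs $(z_j,\nu_j)$ are distinct. Put $e_j=v(z_j-\alpha)$. Giving $\alpha$ and the $f_i$ general real values shows that $e_n\ge p(\phi)$.

For a polynomial $h=\sum h_r(z-\alpha)^r$ over $K$, define
$$v_\sigma(h)=\min_r\,(v(h_r)+r\sigma).$$
By Gauss's lemma $v_\sigma$ is additive on products. So are the least and the greatest index attaining the minimum. We call $h$ *integral* if $v_0(h)\ge0$.

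For $\deg h\le N$ define a derivation $\partial_h$ of $K$ over $\mathbb R$ by
$$\partial_h\alpha=-\partial_h\varepsilon=-h(\alpha)/f_1,\qquad\partial_hf_i=h_i+(i+1)f_{i+1}\partial_h\alpha,$$
where $f_{N+1}=0$. It kills $x$. Applied to the coefficients of $f$ in powers of $z$, it gives $h$. Writing $L_jh=h^{(\nu_j)}(z_j)$, we obtain
$$\partial_hy_j=L_jh+f^{(\nu_j+1)}(z_j)\,\partial_hz_j. \tag{4.1}$$
If $h$ is integral and $v(h(\alpha))\ge1$, then $\partial_h$ is a combination of $\varepsilon\,\partial/\partial\varepsilon$, $\partial/\partial\alpha$ and the $\partial/\partial f_i$ with coefficients $O(1)$. In that case
$$v(\partial_hu)\ge v(u)\quad\text{for all }u\in K. \tag{4.2}$$

Let $V_j$ be the space of $h$ of degree at most $N$ with $L_0h=\dots=L_{j-1}h=0$. For $j+r\le n$ define
$$b_r(j)=\min\{v(h_r):h\in V_j\text{ integral},\ h_0=\dots=h_{r-1}=0\},$$
$$\rho_j=\max\{1,b_0(j)\},\qquad S_j=\rho_0+\dots+\rho_{j-1}.$$
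Choose an integral $g_j\in V_j$ with $v(g_j(\alpha))=\rho_j$, and put $\partial_j=\partial_{g_j}$. This derivation satisfies (4.2). By (4.1) and induction, it kills $y_0,\dots,y_{j-1}$ and $z_0,\dots,z_j$. Finally let
$$\tau_i=\varepsilon^{\max(0,-e_i)}(z-z_i).$$
This polynomial is integral, and $v(\tau_i(\alpha))=\max(e_i,0)$.

**Lemma 4.1.** *The numbers $b_r(j)$ are finite, $e_j\le\rho_j$, and*
$$b_r(j+1)\le b_{r+1}(j)+\rho_j\qquad(j+r<n). \tag{4.3}$$

**Proof.** If $z_i\ne\alpha$ for $i<j$, then $(z-\alpha)^r\prod_{i<j}\tau_i^{\nu_i+1}$ shows that $b_r(j)$ is finite. Also $v(\partial_j(z_j-\alpha))=\rho_j$, so $z_j\neq\alpha$ and $e_j\le\rho_j$. The first two assertions follow by induction.

Let $T_ih=h_i$. Represent functionals by their values on $1,z,\dots,z^N$, and let $v$ of an exterior product be the least valuation of its coordinates. Put
$$\Lambda=L_0\wedge\dots\wedge L_{j-1}\wedge T_0\wedge\dots\wedge T_{r-1},\qquad[Z]=v(\Lambda\wedge Z)-v(\Lambda).$$
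The functionals in question are independent, by Hermite interpolation. The integral polynomials annihilated by the factors of $\Lambda$ form a direct summand of the module of integral polynomials. A unimodular change of basis shows that $[Z]$ is the valuation of the restriction of $Z$ to this summand. Hence, with $A=T_r$, $B=T_{r+1}$, $L=L_j$,
$$b_r(j)=[A],\quad b_{r+1}(j)=[A\wedge B]-[A],\quad b_r(j+1)=[L\wedge A]-[L]. \tag{4.4}$$

Acting on coordinates, $\partial_j$ kills $L_0,\dots,L_j$ and sends $T_i$ to $(i+1)(\partial_j\alpha)T_{i+1}$. So $\partial_j(\Lambda\wedge A)=(r+1)(\partial_j\alpha)\Lambda\wedge B$, and likewise with $L$ inserted. By (4.2),
$$[B]\ge[A]-\rho_j,\qquad[L\wedge B]\ge[L\wedge A]-\rho_j .$$
Apply the coordinate identity
$$L_l(A\wedge B)_{ik}=B_k(L\wedge A)_{li}-B_i(L\wedge A)_{lk}+A_l(L\wedge B)_{ik}$$
to the restrictions, where $i,k,l$ now index coordinates. It gives
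$$[L]+[A\wedge B]\ge\min\{[B]+[L\wedge A],\,[A]+[L\wedge B]\}\ge[A]+[L\wedge A]-\rho_j .$$
By (4.4) this is (4.3). QED

Since $b_r(0)=0$, repeated use of (4.3) gives
$$S_j-\big(S_{j+r}-b_0(j+r)\big)\le b_r(j)\le S_j. \tag{4.5}$$
Thus $S_1=1$ and $\rho_j\le S_j$ for $j\ge1$. Consequently
$$p(\phi)\le\rho_n\le2^{n-1},\qquad\rho_i\le S_j/2\quad(i<j,\ j\ge2). \tag{4.6}$$
The first statement is the rational case of Colbrook's theorem. We need to know what happens near equality.

**Lemma 4.2.** *Let $j\ge2$, $R=2s+2$ and $j+R\le n$. Suppose evaluations $0,\dots,j$ have gap at most $s$, and*
$$S_i-b_0(i)\le\Delta\quad(j\le i\le j+R),\qquad\Gamma:=(2R+1)\Delta<S_j/4 .$$
*Then $\nu_j=0$ and $e_j\ge S_j-\Gamma$.*

The proof is in the Appendix.

## 5. THE COST OF CONSECUTIVE NEARLY OPTIMAL STEPS

We use two facts about affine varieties over an algebraically closed field.

*Bézout's inequality* (Heintz [83]). Each irreducible component of the common zero set of nonconstant polynomials has degree at most the product of their degrees.

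*The Hilbert function bound* (Chardin [89]). On an irreducible variety $Z$ of dimension $m$, the polynomials of degree at most $T$ span a space of functions of dimension at most $\deg Z\cdot\binom{T+m}{m}$.

**Theorem 5.1.** *Let $d,m\ge1$, $\ell=2d+m+3$ and $k\ge2$. Suppose $\ell$ consecutive evaluations, beginning with number $k-1$, satisfy*
$$\nu_j=0,\qquad e_j\ge S_j-\Gamma,\qquad\text{where }0\le\ell^4\Gamma\le S_{k-1}.$$
*Then at least $\frac m2\log\frac d9$ nonscalar operations are performed between the first and the last of them.*

**Proof.** Let $J$ be the set of these indices other than $k-1$. Split $J$ into consecutive sets $A,B,C$ of sizes $d+1$, $m+1$, $d$. Put $S=S_{k-1}$ and $\sigma=3S/2$. Note that $\ell\Gamma\le S/216$.

We have $S_j-\Gamma\le e_j\le\rho_j\le S_j$, and so $e_{j+1}\ge e_j+S_j-\Gamma$. Therefore
$$0<e_{k-1}\le S,\qquad e_k\ge2S-2\Gamma>\sigma,\qquad e_{j+1}\ge e_j+S\quad(j,j+1\in J). \tag{5.1}$$
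Also $y_j=f_1(z_j-\alpha)(1+O(\varepsilon^{e_j}))$, so $v(y_j)=e_j$.

*Step 1. The values $y_j$ can be varied separately.* For $j\in J$ write
$$g_j=(z-z_{k-1})\cdots(z-z_{j-1})\,\tilde g_j .$$
The polynomial $\tilde g_j$ is integral, and
$$v(\tilde g_j(\alpha))=\rho_j-\sum_{i=k-1}^{j-1}e_i\in[S-\Gamma,\ S+(\ell-1)\Gamma]. \tag{5.2}$$
This is less than $\sigma$. By (5.1), $v(g_j(z_j))=\rho_j$. Moreover
$$v_\sigma(g_j)=e_{k-1}+v(\tilde g_j(\alpha))+(j-k)\sigma, \tag{5.3}$$
and this value is attained only by the term of degree $j-k$.

Consider the matrix $X_{ij}=\partial_iy_j/y_j$, $i,j\in J$. Its entries are $O(1)$ and vanish for $j<i$. By (4.1) its diagonal entries have valuations $\rho_j-e_j\le\Gamma$. So the entries of $X^{-1}$ have valuation at least $-\ell\Gamma$. The derivations $D_j=\sum_i(X^{-1})_{ji}\partial_i$ kill $x,y_0,\dots,y_{k-1}$ and satisfy
$$D_jy_i=\delta_{ij}y_i\quad(i,j\in J),\qquad v(D_ju)\ge v(u)-\ell\Gamma. \tag{5.4}$$

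*Step 2. A derivative of the program approximates $d$-th powers.* Choose a nonzero $\xi\in K^A$ such that $\partial=\sum_{j\in A}\xi_jD_j$ satisfies
$$\partial z_j=0\qquad(j\in C). \tag{5.5}$$
This is possible, since there are $d$ equations and $d+1$ unknowns. We claim that for every such $\xi$ there is $\kappa\ne0$ with
$$\partial z_j=\kappa\,y_j^d\,(1+O(\varepsilon^S))\qquad(j\in B). \tag{5.6}$$

Scale $\xi$ so that $\min v(\xi_j)=0$. Then $\partial=\partial_h$, where $h=\sum_{i\in J}c_ig_i$ and $v(c_i)\ge-\ell\Gamma$. Since $\xi_j=\sum_{i\le j}c_iX_{ij}$, some $i\in A$ has $v(c_i)\le0$. By (5.2), (5.3) and $\sigma>2\ell\Gamma$, the minimum of $v_\sigma(c_ig_i)$ is attained only for $i\in A$. The dominant terms of different $g_i$ have different degrees and cannot cancel. Hence $h\ne0$, and only terms of degree at most $d$ attain $v_\sigma(h)$.

For $j\in B\cup C$ we have $\partial y_j=0$, so (4.1) gives
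$$\partial z_j=-h(z_j)/f'(z_j).$$
By (5.5), $h=q\prod_{i\in C}(z-z_i)$ for a polynomial $q$. In each of these $d$ linear factors only the term of degree one attains $v_\sigma$. Thus only the constant term attains $v_\sigma(q)$.

For $j\in B$ we have $e_j\ge\sigma+S$. Using (5.1), we see that $q(z_j)$, $\prod_{i\in C}(z_j-z_i)$ and $f'(z_j)$ equal $q(\alpha)$, $(y_j/f_1)^d$ and $f_1$ respectively, up to factors $1+O(\varepsilon^S)$. This proves (5.6), with $\kappa=-q(\alpha)/f_1^{d+1}$.

Fix $j^*\in B$ and let $B'=B\setminus\{j^*\}$. By (5.6), the square linear system formed by (5.5) and
$$\partial z_{j^*}=y_{j^*}^d \tag{5.7}$$
is nonsingular. From now on $\xi$ is its solution. Then
$$u_j:=\partial z_j=y_j^d\,(1+O(\varepsilon^S))\qquad(j\in B'). \tag{5.8}$$

Let $F$ be the field generated over $\mathbb R$ by $x$ and the $y_i$ with $i\le\max J$, $i\notin B'$. The derivations $D_j$, $j\in B'$, kill $F$. By (5.4), the $m$ elements $y_j$, $j\in B'$, are therefore algebraically independent over $F$. The coefficients of the linear system are rational functions of them over $F$. Hence so are $\xi$ and the $u_j$.

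*Step 3. Many monomials are independent.* We show that the $d^{2m}$ products
$$\prod_{j\in B'}y_j^{a_j}u_j^{b_j},\qquad0\le a_j,b_j<d, \tag{5.9}$$
are linearly independent over $F$. By (5.8) they have the form $y^\mu(1+O(\varepsilon^S))$, with distinct exponent vectors $\mu_j=a_j+db_j<d^2$.

Suppose there is a nontrivial relation with coefficients $c_\mu\in F$. Choose $\mu$ to minimize $v(c_\mu y^\mu)$, and apply the operator
$$\prod_{j\in B'}\ \prod_{0\le i<d^2,\ i\ne\mu_j}(D_j-i),$$
with its factors in any order. It multiplies $c_\mu y^\mu$ by a nonzero integer and kills every other main term. By (5.4) it lowers the valuation of each error term by at most $md^2\ell\Gamma<S$. The error terms cannot cancel the surviving term, which is a contradiction.

*Step 4. The degree bound.* Let $M'$ be the number of nonscalar operations between evaluations $k$ and $\max J$. Take as unknowns the $y_j$ ($j\in B'$), the $\xi_j$ ($j\in A$), and the pair $r,\partial r$ for the result $r$ of each of these operations.

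Results obtained before evaluation $k$ lie in $F$ and are killed by $\partial$. Also $\partial y_j=\xi_jy_j$ on $A$, and $\partial y_j=0$ on $B\cup C$. So every quantity in this part of the program, and its image under $\partial$, is an affine function of the unknowns over $F$.

A product $r=ab$ gives the equations $r=ab$ and $\partial r=a\,\partial b+b\,\partial a$. A quotient $r=a/b$ gives $rb=a$ and $b\,\partial r+r\,\partial b=\partial a$. Adjoin the linear equations (5.5) and (5.7), and work over the algebraic closure of $F$.

For $(y_j)_{j\in B'}$ outside a hypersurface, these equations determine all other unknowns uniquely and rationally. The closure $Z$ of this graph is thus an irreducible component of the solution set, of dimension $m$. Bézout's inequality gives $\deg Z\le4^{M'}$.

The products (5.9) are polynomials of degree at most $2dm$ on $Z$. They stay independent when the field of constants is extended. Hence
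$$d^{2m}\le4^{M'}\binom{2dm+m}{m}\le4^{M'}(9d)^m .$$
Taking logarithms proves the theorem. QED

## 6. TWO OPTIMAL COST THEOREMS

The first theorem concerns optimal order. It places no restriction on the derivatives evaluated.

**Theorem 6.1.** *Every rational iteration with $n$ evaluations and order $2^{n-1}$ satisfies*
$$M(\phi)\ge\big(\tfrac16-o(1)\big)\,n\log n\qquad(n\to\infty).$$
*For gap at most a fixed $s$, the constant $\frac16$ may be replaced by $\frac12$.*

**Proof.** Equality in (4.6) forces $\rho_j=S_j=2^{j-1}$ for $1\le j\le n$. Thus $b_0(j)=S_j$ for $j\ge2$, and we may take $\Delta=\Gamma=0$.

If the gap is at most $s$, Lemma 4.2 applies for $2\le j\le n-2s-2$. Theorem 5.1 with $d=\lfloor n/\log n\rfloor$ and $m=n-2d-O(s+1)$ gives the second assertion.

Now let the gap be arbitrary. Since $b_0(2)=2$, none of $1,\tau_0,\tau_1$ belongs to $V_2$. Hence $\nu_0+\nu_1\le1$. Suppose $j\ge2$, $3j+4\le n$, and $\nu_i=0$ for $2\le i<j$. The polynomial
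$$h=\prod_{i<j}\tau_i^{\nu_i+1}\in V_j$$
is integral and has degree at most $j+1$. Also $v(h(\alpha))\le S_j+1<b_0(j+1)$. Therefore $L_jh\ne0$, and so $\nu_j\le j+1$. Lemma 4.2 with $s=j+1$ now gives $\nu_j=0$ and $e_j=S_j$.

By induction this holds for $2\le j\le(n-4)/3$. Apply Theorem 5.1 with the same $d$ and $m=n/3-2d-O(1)$. QED

**Corollary 6.1.** *Among rational iterations with $n$ evaluations and order $2^{n-1}$, the least value of $M(\phi)$ is $\Theta(n\log n)$. The least value of $a(\phi)$ is $\Omega(n\log n)$ and $O(n\log^2n)$.*

The second theorem shows how much can be saved by giving up some order.

**Theorem 6.2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\phi$ be a rational iteration with $n$ evaluations, gap at most $s$, and $p(\phi)\ge\lambda^{n-1}$, where $3/2\le\lambda\le2$. If $W=W(n,\lambda)\ge c_1(s+1)$, then*
$$M(\phi)\ge c_2\,n\log W .$$

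**Proof.** Put $\theta=2-\lambda\le2^{-W}$ and $\delta_j=1-\rho_j/S_j\ge0$ for $j\ge1$. Then
$$\lambda^{n-1}\le\rho_n=2^{n-1}(1-\delta_n)\prod_{j=1}^{n-1}(1-\delta_j/2).$$
Hence $\sum\delta_j\le2n\ln(2/\lambda)\le2n\theta$.

Let $w=\lfloor W/2\rfloor$. The set $\{2,\dots,n\}$ contains at least $n/(2w)$ disjoint intervals of $w$ indices. On at least half of them, $\sum\delta_j\le8w\theta\le8w4^{-w}$. Consider such an interval, with first index $i$. Since $S_j\le2^wS_i$ there,
$$S_j-\rho_j\le\Delta:=8w2^{-w}S_i$$
throughout the interval.

If $c_1$ is large enough, then $\rho_j>1$, so that $\rho_j=b_0(j)$. Moreover $R=2s+2\le w/10$ and $\Gamma=(2R+1)\Delta\le S_i/w^4$. Lemma 4.2 applies to the first $w-R$ indices of the interval. Theorem 5.1 then applies with $d=m=\lfloor w/4\rfloor$.

Different intervals correspond to disjoint parts of the program. Therefore
$$M(\phi)\ge\frac n{4w}\cdot\frac d2\log\frac d9\ge c_2\,n\log W .$$
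QED

In this range, then, $\chi_{n,\lambda}$ has the least possible nonscalar cost up to a constant factor.

## 7. THE OPTIMAL EFFICIENCY

Let each evaluation cost $c$. For $p(\phi)>1$, the reciprocal efficiencies for the two ways of counting arithmetic are
$$C_M(\phi)=\frac{nc+M(\phi)}{\log p(\phi)},\qquad C_a(\phi)=\frac{nc+a(\phi)}{\log p(\phi)} .$$

**Theorem 7.1.** *Fix $s\ge0$, and take infima over all rational iterations of gap at most $s$, with any number of evaluations. As $c\to\infty$,*
$$\inf C_M=c+\Theta(\log\log c),$$
$$c+\Omega(\log\log c)\le\inf C_a\le c+O((\log\log c)^2).$$

**Proof.** For the upper bounds take $\chi_{n,\lambda}$ with $n=\lceil c\rceil$ and $\lambda=2-1/c$. Then $W=\log c$ and $n/\log p\le1+O(1/c)$. Apply Theorem 3.1.

For the lower bounds write $p(\phi)=\lambda^{n-1}$. By (4.6), $n\ge2$ and $1<\lambda\le2$. Then
$$C_a(\phi)\ge C_M(\phi)\ge\frac{nc}{(n-1)\log\lambda}+\frac{M(\phi)}n .$$
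The first term is at least $c$. If $n\le\sqrt c$ or $\lambda\le2-1/\sqrt c$, it is at least $c+\sqrt c/2$. Otherwise $W\ge\frac12\log c$, and Theorem 6.2 shows that the second term is $\Omega(\log\log c)$. QED

**Corollary 7.1.** *Over rational iterations of optimal order, with any gap, $\inf C_M=c+\Theta(\log c)$. Hence for large $c$ no such iteration is most efficient, in either measure.*

**Proof.** Here $C_M=c+(c+M)/(n-1)$. This exceeds $c+\sqrt c$ if $n\le\sqrt c$. Otherwise it is $c+\Omega(\log c)$, by Theorem 6.1. The iteration $\chi_{\lceil c\rceil,2}$ gives the upper bound. The last assertion follows from $C_a\ge C_M$ and Theorem 7.1. QED

## 8. A CONJECTURE

The gap enters only through Lemma 4.2. We have removed the restriction for optimal order, but not for lower orders.

**Conjecture 8.1.** *Theorem 7.1 holds for the class of all rational iterations.*

The exact growth of the least total count $a(\phi)$ in Corollary 6.1 also remains open.

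## APPENDIX

We prove Lemma 4.2. Put $S=S_j$. Since $S\ge2$ and $\Delta<S/20$, we have $\rho_j=b_0(j)\ge S-\Delta$.

Scale $L_j$ to a functional $L$ whose least valuation on integral members of $V_j$ is 0. Let $\kappa_r$ be its least valuation on those which vanish to order at least $r$ at $\alpha$. By (4.4) and (4.5), for $r<R$,
$$\kappa_{r+1}-\kappa_r=b_r(j+1)-b_r(j)\ge S_{j+1}-\Delta-S\ge S-2\Delta .$$
Thus $\kappa_r\ge r(S-2\Delta)$ for $r\le R$. We deduce that every integral $h\in V_j$ with $h(\alpha)=0$ satisfies
$$v(Lh)\ge\min\{v_S(h)-S,\ RS\}-2R\Delta. \tag{A.1}$$

To see this, choose for each $r$ a polynomial $h^{[r]}$ attaining $b_r(j)$. Since $b_r(j)\le S$, we have $v_S(h^{[r]})=b_r(j)+rS$. For $r=1,\dots,R-1$ in turn, remove the current coefficient of $(z-\alpha)^r$ from $h$ by subtracting $c_rh^{[r]}$. Each subtraction preserves integrality and does not lower $v_S$. Also $v(c_r)\ge v_S(h)-(r+1)S$, so
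$$v(L(c_rh^{[r]}))\ge v_S(h)-S-2R\Delta .$$
On the remainder, $L$ has valuation at least $\kappa_R$. This proves (A.1).

Call $h$ *flat* if $h(\alpha)\ne0$ and $v_S(h/h(\alpha)-1)>\Gamma$. Products of flat polynomials are flat.

The polynomial $g=g_j$ is flat. Indeed, applying $\partial_{j-1}$ to its coefficients in powers of $z$ gives an integral member $\dot g$ of $V_j$, and
$$\partial_{j-1}(g(\alpha))=\dot g(\alpha)+g'(\alpha)\,\partial_{j-1}\alpha .$$
Hence $v(g'(\alpha))\ge\rho_j-\rho_{j-1}\ge\rho_j-S/2$. As $g$ is integral, $v_S(g/g(\alpha)-1)\ge S/2$.

Also $v(Lg)=0$. For every integral member of $V_j$ is the sum of a multiple of $g$ with coefficient $O(1)$ and an integral member vanishing at $\alpha$, and $\kappa_1>0$.

*Claim. $V_{j+1}$ contains no flat integral $h$ with $v(h(\alpha))\le RS$.*

Given such an $h$, put $\beta=h(\alpha)/g(\alpha)$. Then $0\le v(\beta)\le v(h(\alpha))-S+\Delta$. The polynomial $h-\beta g$ is integral, vanishes at $\alpha$, and has $v_S>v(h(\alpha))+\Gamma$. By (A.1), $v(L(h-\beta g))>v(\beta)$. But $L(h-\beta g)=-\beta Lg$ has valuation $v(\beta)$. This proves the claim.

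Now $v_S(\tau_i/\tau_i(\alpha)-1)=S-e_i$. By (4.6), $\tau_i$ is flat for $i<j$, and so is
$$P=\prod_{i<j}\tau_i^{s+1}.$$
We have $v(P(\alpha))\le(s+1)S$. At a point used $k$ times, the gap condition bounds the derivative orders by $s+k-1$. So multiples of $P$ lie in $V_j$, and $P\tau_j^{s+1}$ lies in $V_{j+1}$. The value of the latter at $\alpha$ has valuation at most $RS$. By the claim, $\tau_j$ is not flat. That is, $e_j\ge S-\Gamma$.

In particular $z_j$ is a new point, so $\nu_j\le s$. Suppose $\nu_j\ge1$. Let $G$ be the Taylor polynomial of degree $\nu_j$ of $P(z_j)/P(z)$ at $z_j$. Since $v(z_j-z_i)=e_i\le S/2$ for $i<j$, the coefficient of $(z-z_j)^r$ in $G$ has valuation at least $-rS/2$. Therefore
$$v_S(G-1)\ge S/2-\Gamma>\Gamma .$$
It follows that $h=\varepsilon^{sS}PG$ is flat and integral, with $v(h(\alpha))\le(2s+1)S$. It lies in $V_j$. It is constant modulo $(z-z_j)^{\nu_j+1}$, so $L_jh=0$. This contradicts the claim. Hence $\nu_j=0$. QED
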